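# How Much Can Gold Samples Help Sample Weighting under Label Noise? A Lower Bound for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Weight-Net (MW-Net) learns a map from the loss of a training sample to its weight. Ghosh and Lan showed that, with a symmetric meta loss, uniformly corrupted meta samples give the same expected meta-gradient direction as gold samples. They suggested that their method may also handle instance-dependent noise in the training set. We determine how far this can go for binary linear classifiers.

Let the training labels be flipped with probabilities in $[\eta_-,\eta_+]\subset[0,1/2)$, and let $p^*=(\eta_+-\eta_-)/(1-\eta_+-\eta_-)$. We construct linearly separable problems on which, with high probability from a zero or random initialization, every iterate has clean error at least $\min\{p^*,1/2\}-\epsilon$. The bound requires a small learning rate and large minibatches. It holds for every sequence of bounded weighting functions that are uniformly log-Lipschitz in the loss, even a sequence chosen with knowledge of all true labels. A second version covers plain SGD with any minibatch size and slowly changing weights.

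Conversely, a known perceptron-type update, written as a fixed weighting function that depends on $\eta_+$ and the margin, attains $p^*+\epsilon$ without gold samples. Thus, when $p^*\le 1/2$, gold samples do not improve the worst-case error of this class of methods.

## 1. Introduction

Sample weighting is a common defense against label noise. The weight of a sample is usually a function of its current loss, since mislabeled samples tend to have large losses. Such methods fall into two groups, according to how this function is chosen.

In the first group, the function is fixed in advance. Robust losses belong here. Up to scale, training with the mean absolute error (MAE) [3] is cross-entropy (CE) training in which a sample with loss $\ell$ has weight $e^{-\ell}$. Generalized cross-entropy [4] uses a power of that weight.

In the second group, the function is learned from meta samples. MW-Net [2] uses gold meta samples. Ghosh and Lan [1] showed that uniform noise on the meta samples only rescales the expected meta-gradient when the meta loss is symmetric. They also gave a stationarity bound for the resulting method, RMNW-Net. Neither result restricts the noise in the training set, and they remark that the method could potentially handle instance-dependent training noise.

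These results do not bound the error of the classifier. One might hope to add such a bound, since the weighting network is a universal approximator, changes at every step, and receives an unbiased signal about the true labels. Existing lower bounds do not exclude this. They concern convex losses [6, 7] or algorithms without clean labels [8, 9, 10].

**Contributions** We study binary linear classifiers on separable data, with flip probabilities in $[\eta_-,\eta_+]$. The limit of loss-based weighting is given by

$$p^*=\frac{\eta_+-\eta_-}{1-\eta_+-\eta_-}.$$

This number is $0$ for uniform noise. It is already $1/2$ when the flip probabilities range from 20% to 40%.

First, we construct a single problem that defeats all sequences of bounded, uniformly log-Lipschitz weighting functions, when the learning rate is small and the minibatches are large (Theorem 3). With high probability, the clean error never falls below $\min\{p^*,1/2\}-\epsilon$. The weights may be non-monotone, may use the noisy label, and may be tuned on unlimited gold samples with any meta loss. Momentum and weight decay are allowed. Theorem 4 covers plain SGD with any minibatch size and slowly changing weights, which includes the schedule analyzed in [1].

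Second, we show that the constant is exact when $p^*\le1/2$ (Theorem 5). For this we express the update of [11, 12] as a weighting function.

Third, for classifiers without a bias term and weights that use only the loss, we transfer the lower bound to class-conditional noise (Corollary 6). With population gradients and zero initialization, this also gives a failure example for the flip and flip2 models, whose robustness was left open in [1] (Corollary 7).

## 2. Problem Setup and Label Noise

A *problem* is a distribution of $(\mathbf x,y,\tilde y)$. The feature vector $\mathbf x=(x_0,\dots,x_d)$ satisfies $\|\mathbf x\|\le1$. The true label $y\in\{\pm1\}$ satisfies $y\,\mathbf w^\circ\!\cdot\mathbf x\ge\gamma$ for some unit vector $\mathbf w^\circ$ and margin $\gamma>0$. Given $\mathbf x$, the noisy label $\tilde y$ equals $-y$ with probability $\eta(\mathbf x)\in[\eta_-,\eta_+]$ and equals $y$ otherwise. We assume $0\le\eta_-\le\eta_+<1/2$ and write

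$$\Delta=1-\eta_+-\eta_-,\qquad p^*=\frac{\eta_+-\eta_-}{\Delta},\qquad \bar p=\min\{p^*,1/2\}.$$

The noise is *uniform* if $\eta(\mathbf x)$ is constant and *class-conditional* if it depends only on $y$. The case $\eta_-=0$ is known as Massart noise.

The training set consists of $N$ independent pairs $(\mathbf x,\tilde y)$. We evaluate a classifier on the true labels, counting a tie as half an error:

$$\operatorname{err}(\mathbf w)=\tfrac12\,\mathbb E\big[1-\operatorname{sgn}(y\,\mathbf w\cdot\mathbf x)\big],\qquad \operatorname{sgn}(0)=0 .$$

We write $\widetilde{\operatorname{err}}$ for the same quantity with $\tilde y$ in place of $y$.

For a training sample, let $\mathbf z=\tilde y\mathbf x$ and $s=\mathbf w\cdot\mathbf z$. Its CE loss is $\ell(s)=\log(1+e^{-s})$, with gradient $-\sigma(-s)\mathbf z$, where $\sigma$ is the sigmoid. We denote the positive and negative parts of a number $u$ by $u^+,u^-\ge0$.

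## 3. Methodology

We first describe the class of weighting methods. We then construct the hard problem and show that these methods cannot leave a region of bad classifiers.

**Meta-Weight-Net.** Let $\mathcal B_t$ be a minibatch of $n$ training samples. Starting from $\mathbf w^{-1}=\mathbf w^0$, the classifier is updated as

$$
\begin{aligned}
\mathbf w^{t+1}&=\mathbf w^t+\mu_t(\mathbf w^t-\mathbf w^{t-1})-\alpha_t\lambda\mathbf w^t+\alpha_t\mathbf g^t,\\
\mathbf g^t&=\frac1n\sum_{(\mathbf x,\tilde y)\in\mathcal B_t}\mathcal W_t\big(\ell(s),\tilde y\big)\,\sigma(-s)\,\mathbf z,\qquad s=\mathbf w^t\cdot\mathbf z .
\end{aligned}\tag{1}
$$

Here $\alpha_t$ is the learning rate, $\mu_t$ is the momentum, and $\lambda\ge0$ is the weight decay. With *population gradients*, the average is replaced by an expectation.

In MW-Net and RMNW-Net, $\mathcal W_t(\ell,\tilde y)=\mathcal W(\ell;\Theta^{t+1})$. The parameter $\Theta^{t+1}$ comes from a step of size $\beta_t$ on the meta loss of a look-ahead classifier. Our lower bounds do not use this rule: $\mathcal W_t$ may be chosen with knowledge of $\mathbf w^\circ$, the distribution, and the training set.

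**A hard problem.** When $w_i=0$, samples that differ only in $x_i$ have the same loss and hence the same weight. We arrange that every such group pushes $w_i$ downward, although an accurate classifier needs $w_i>0$.

For $i\in[d]=\{1,\dots,d\}$, an *$i$-cell* is a maximal set of pairs $(\mathbf x,\tilde y)$ that agree in $\tilde y$ and in all coordinates except $x_i$. A finitely supported distribution is *$\tau$-tilted* if

$$\mathbb E[z_i^+\mathbf 1_C]\le e^{-\tau}\,\mathbb E[z_i^-\mathbf 1_C]\quad\text{for every }i\in[d]\text{ and every }i\text{-cell }C. \tag{2}$$

**Lemma 1.** *Let $\eta_-<\eta_+$, $0<\epsilon<\bar p$, and $d\ge1$. There are a finitely supported problem with constant $x_0$ and a number $\tau\in[\epsilon\Delta/(40d),1]$ such that:*

*(a) $\operatorname{err}(\mathbf w)\ge\bar p-\epsilon$ whenever $w_i\le0$ for some $i\in[d]$;*

*(b) the distribution of $(\mathbf x,\tilde y)$ is $4\tau$-tilted.*

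*Proof.* Set

$$p=\bar p-\frac\epsilon2,\qquad q=\frac{\epsilon}{2d},\qquad J=\Big\lceil\frac{2d}\epsilon\Big\rceil,\qquad \eta_0=\eta_-+p\Delta,$$

$$\zeta=\frac{\eta_+-\eta_0}{d},\qquad \eta_j=\eta_0+j\zeta,\qquad \kappa=\frac{q(1-q)\zeta}{2(J+1)},\qquad \tau=\frac{\zeta}{20}.$$

Since $\eta_+-\eta_0=(p^*-p)\Delta\ge\epsilon\Delta/2$, the number $\tau$ lies in the stated range.

Let $A_j$ be the set of vectors in $\mathbb Z_{\ge0}^d$ whose coordinate sum $|\mathbf a|$ equals $j$. Draw $\mathbf a$ so that each element of $A_J$ has probability $p/Z$ and each element of $A_{J+1}$ has probability $(1-p)/Z$, where $Z=p|A_J|+(1-p)|A_{J+1}|$. Independently, draw $\mathbf b\in\{0,1\}^d$ with i.i.d. Bernoulli$(q)$ coordinates. Put

$$\xi_i=b_i-q+\kappa a_i,\qquad \mathbf x=\frac{(1,\xi_1,\dots,\xi_d)}{\sqrt{d+1}}.$$

Because $\kappa(J+1)\le q<1$, we have $|\xi_i|\le1$, and $\mathbf x$ determines $(\mathbf a,\mathbf b)$. The labels and flip probabilities are:

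| Case | $y$ | $\eta(\mathbf x)$ |
|---|---|---|
| $\mathbf b=\mathbf 0,\ \mathbf a\in A_J$ | $-1$ | $\eta_+$ |
| $\mathbf b=\mathbf 0,\ \mathbf a\in A_{J+1}$ | $+1$ | $\eta_-$ |
| $\mathbf b$ has $j\ge1$ ones | $+1$ | $\eta_j$ |

All these probabilities lie in $[\eta_-,\eta_+]$. The quantity

$$\sum_i\xi_i+qd-\kappa(J+\tfrac12)=|\mathbf b|+\kappa\big(|\mathbf a|-J-\tfrac12\big)$$

is a linear function of $\mathbf x$. It has sign $y$ and absolute value at least $\kappa/2$, so the problem has a positive margin.

(a) Suppose $w_i\le0$. Among the points with $\mathbf b=\mathbf 0$, pair each $\mathbf a\in A_J$ with $\mathbf a+\mathbf e_i\in A_{J+1}$. The pairs are disjoint. In each pair the positive point scores no higher than the negative point, so their errors sum to at least one. Both points have probability at least $(1-q)^dp/Z$, and $Z\le|A_{J+1}|$. Thus

$$\operatorname{err}(\mathbf w)\ge p(1-q)^d\frac{|A_J|}{|A_{J+1}|}=p(1-q)^d\frac{J+1}{J+d}\ge p\Big(1-\frac\epsilon2\Big)^2\ge\bar p-\epsilon .$$

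(b) Fix $i$. Condition on an event $F$ of positive probability that fixes $(a_l,b_l)$ for all $l\ne i$. Given $F$, the bit $b_i$ is Bernoulli$(q)$ and is independent of $a_i$. Let

$$P_b=\Pr(\tilde y=-1\mid F,\ b_i=b),\qquad j=\sum_{l\ne i}b_l .$$

Then $P_1=\eta_{j+1}$. There are three cases for $P_0$.

- If $j\ge1$, then $P_0=\eta_j$.
- If $j=0$ and $\sum_{l\ne i}a_l\le J$, then $\mathbf a\in A_J$ with conditional probability $p$. Hence $P_0=p(1-\eta_+)+(1-p)\eta_-=\eta_0$.
- If $j=0$ and $\sum_{l\ne i}a_l=J+1$, then $P_0=\eta_-\le\eta_0$.

In every case $P_1-P_0\ge\zeta$. Write $V=q(1-q)$. For both values $y'=\pm1$,

$$\mathbb E\big[\tilde y\,(b_i-q)\mathbf 1\{\tilde y=y'\}\mid F\big]=-V(P_1-P_0)\le-V\zeta .$$

Since $0\le\kappa a_i\le V\zeta/2$, it follows that

$$\mathbb E\big[\tilde y\,\xi_i\mathbf 1\{\tilde y=y'\}\mid F\big]\le-\frac{V\zeta}2,\qquad \mathbb E\big[|\xi_i|\mid F\big]\le2V+\frac{V\zeta}2\le\frac{5V}2 .$$

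On the cell $C=F\cap\{\tilde y=y'\}$ we therefore have

$$\mathbb E[z_i^-\mathbf 1_C]-\mathbb E[z_i^+\mathbf 1_C]\ge\frac\zeta5\,\mathbb E[z_i^-\mathbf 1_C].$$

As $1-\zeta/5\le e^{-4\tau}$, this proves (b). ∎

Let $\pi$ be the smallest positive probability of a pair $(\mathbf x,\tilde y)$ in this problem, and define

$$\varphi(n)=\frac2\pi\exp\Big(-\frac{\tau^2\pi n}{48}\Big).$$

The constants $\tau$ and $\pi$ depend only on $\eta_-,\eta_+,\epsilon,d$.

**Meta-Weight-Net with unlimited gold samples.** We make the following assumptions.

1. Each $\mathcal W_t$ takes values in $(0,1]$, and $\log\mathcal W_t(\cdot,\tilde y)$ is $\Lambda$-Lipschitz in the loss.
2. We have $0\le\mu_t\le\mu<1$ and $0\le\alpha_t\le\alpha$, where, with $1/0=\infty$,
$$0<\alpha\le(1-\sqrt\mu)^2\min\Big\{\frac{\tau}{4(\Lambda+1)},\frac1{2\lambda}\Big\}.$$

The weighting network of [1, 2] has one hidden ReLU layer and a sigmoid output. Since $\log\sigma$ is 1-Lipschitz, it satisfies Assumption 1 at any width as long as $\|\Theta^t\|^2\le2\Lambda$. Throughout, we write

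$$h=\frac{\tau}{2(\Lambda+1)}.$$

**Lemma 2.** *(a) The empirical distribution of $n$ independent samples from the problem of Lemma 1 is $3\tau$-tilted with probability at least $1-\varphi(n)$.*

*(b) Suppose a function $c\ge0$ varies by a factor of at most $e^\tau$ within each $i$-cell. Then, under any $3\tau$-tilted distribution,*
$$\mathbb E[c\,z_i^+]\le e^{-2\tau}\,\mathbb E[c\,z_i^-].$$

*(c) If $\mathcal W$ satisfies Assumption 1 and $|w_i|\le h$, then $c=\mathcal W(\ell(s),\tilde y)\sigma(-s)$ satisfies the hypothesis of (b).*

*Proof.* (a) There are at most $1/\pi$ pairs. By the multiplicative Chernoff bound, all their frequencies have relative error at most $\tau/4$, except with probability $\varphi(n)$. Each side of (2) then changes by a factor in $[e^{-\tau/2},e^{\tau/2}]$.

(b) If $c_C$ is the minimum of $c$ on a cell $C$, then

$$\mathbb E[cz_i^+\mathbf 1_C]\le e^\tau c_C\,\mathbb E[z_i^+\mathbf 1_C]\le e^{-2\tau}c_C\,\mathbb E[z_i^-\mathbf 1_C]\le e^{-2\tau}\,\mathbb E[cz_i^-\mathbf 1_C].$$

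Sum over the cells.

(c) Both $\ell(s)$ and $\log\sigma(-s)$ are 1-Lipschitz, so $\log c$ is $(\Lambda+1)$-Lipschitz in $s$. Within an $i$-cell, $s$ varies by at most $2|w_i|\le2h$. ∎

**Theorem 3.** *Consider the problem of Lemma 1. Let each minibatch consist of $n$ distinct training indices, chosen independently of the data. With probability at least $1-T\varphi(n)$, every run of (1) that satisfies Assumptions 1–2 and starts with $\min_{i\in[d]}w_i^0\le0$ has*

$$\operatorname{err}(\mathbf w^t)\ge\bar p-\epsilon\qquad\text{for all }t\le T .$$

*With full batches, the conclusion holds for all $t$ with probability at least $1-\varphi(N)$. With population gradients, it always holds for all $t$.*

*Proof.* By Lemma 2(a), with the stated probabilities, every distribution used to compute a gradient is $3\tau$-tilted. The rest of the proof is deterministic.

Fix $i\in[d]$ with $w_i^0\le0$. Put $r=\sqrt\mu$, and write $\mu_t=rm_t$ with $0\le m_t\le r$. Let $v_t=w_i^t$ and $u_t=v_t-rv_{t-1}$. Substituting into (1) gives

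$$u_{t+1}=m_tu_t+\big[(1-r)(1-m_t)-\alpha_t\lambda\big]v_t+\alpha_tg_i^t. \tag{3}$$

By Assumption 2, the bracket is at least $(1-r)^2/2$, and $\alpha_t\le(1-r)^2h/2$.

We show by induction that $u_t\le0$ and $v_t\le0$. This holds at $t=0$ because $u_0=(1-r)v_0$. Suppose it holds at time $t$.

- If $v_t\ge-h$, then $g_i^t\le0$ by Lemma 2(b, c). All three terms of (3) are nonpositive.
- If $v_t<-h$, then the second term of (3) is at most $-(1-r)^2h/2$. The third is at most $(1-r)^2h/2$, because $|g_i^t|\le1$.

In both cases $u_{t+1}\le0$, and so $v_{t+1}=u_{t+1}+rv_t\le0$. Lemma 1(a) now gives the error bound. ∎

The initial condition holds for $\mathbf w^0=\mathbf 0$. It holds with probability at least $1-2^{-d}$ when the initial coordinates are independent and symmetric about zero. The dimension therefore only needs to be logarithmic in the inverse failure probability.

For small minibatches we need one more assumption. Without it, a method could inspect each minibatch and give it negligible weight unless it happens to point the right way.

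3. The rate $\alpha_t$ and a function $\overline{\mathcal W}_t$ satisfying Assumption 1 are fixed before $\mathcal B_t$ is drawn, and $|\log\mathcal W_t-\log\overline{\mathcal W}_t|\le\tau/2$ on the samples in $\mathcal B_t$.

For MW-Net we take $\overline{\mathcal W}_t=\mathcal W(\cdot;\Theta^t)$. The assumption then limits the effect of a single meta update. It does not limit their cumulative effect.

**Theorem 4.** *Consider the problem of Lemma 1 under Assumptions 1–3, with $\mu=\lambda=0$. Let minibatches of any size $n\ge1$ be drawn uniformly with replacement from the training set, and let $\min_{i\in[d]}w_i^0\le-h$. Then $\operatorname{err}(\mathbf w^t)\ge\bar p-\epsilon$ for all $t\le T$, with probability at least*

$$1-\varphi(N)-T\exp\Big(-\frac{n\tau^2}{8\alpha(\Lambda+1)}\Big).$$

The proof is in the supplementary material.

*Remark.* Theorem 2 of [1] uses $\alpha_t=k_0/T$ for a constant $k_0$, $\beta_t=O(T^{-1/2})$, and a meta loss with bounded gradient. Fix $k_0$, $\Theta^0$, and any $\mathbf w^0$ with $\min_{i\in[d]}w_i^0<0$. The iterates stay within distance $k_0$ of $\mathbf w^0$, so the training losses stay in a bounded interval. For these losses, $\mathcal W$ and $\log\mathcal W$ are Lipschitz in $\Theta$ on the unit ball around $\Theta^0$. Each meta update in this ball has size $O(\alpha_t\beta_t)=O(T^{-3/2})$.

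For large $T$, the parameter $\Theta$ therefore stays in the ball, and Assumptions 1–3 hold with a fixed $\Lambda$. We can take $\Lambda$ large enough that $\min_{i\in[d]} w_i^0\le-h$. By Theorem 4, all iterates have error at least $\bar p-\epsilon$ with probability at least $1-\varphi(N)-o(1)$.

Thus the results of [1] cannot be strengthened to a general error guarantee below $\bar p$, with either gold or noisy meta samples. The problem itself is easy to learn. Any linear classifier that fits $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ gold samples has error at most $\epsilon$ with probability $1-\delta$ [18]. The obstacle is that the gold samples can influence the classifier only through a function of the loss.

**Sample weighting without gold samples.** We now show that $p^*$ is attainable. The update below and its main inequality are a smoothed form of those in [11, 12]. We include a proof to verify that the update belongs to the class covered by Theorem 3.

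Let $\eta_+>0$ and $\rho=1-2\eta_+$, and let $\operatorname{clip}$ denote projection onto $[-1,1]$. Define

$$\psi(s)=\frac{1-\rho\operatorname{clip}(2s/\gamma)}{\max\{|s|,\gamma/2\}},\qquad \mathcal W^\circ(\ell(s))=C_\gamma\,\psi(\bar s)(1+e^{\bar s}),$$

where $\bar s$ is the projection of $s$ onto $[-4,4]$ and $C_\gamma=\gamma/(4+4e^4)$. The function $\psi$ is Lipschitz, with $0<\psi\le4/\gamma$, and $\ell$ has a Lipschitz inverse on $\ell([-4,4])$. Hence $\mathcal W^\circ$ satisfies Assumption 1 for some $\Lambda$ depending only on $\gamma$ and $\eta_+$.

**Theorem 5.** *Consider any problem with margin $\gamma$ and $\eta_+>0$, and let $\epsilon,\delta\in(0,1)$. Run (1) with weights $\mathcal W^\circ$, $\mu=\lambda=0$, $\|\mathbf w^0\|\le1$, and fresh minibatches of any size. Use any constant learning rate $\alpha>0$ and the horizon $T$ given by*

$$C_\gamma\alpha\le\frac{\delta\gamma^2\epsilon\Delta}{7000},\qquad T=\Big\lceil\frac4{C_\gamma\alpha\epsilon\Delta}\Big\rceil .$$

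*Return the iterate with the lowest error on $M\ge8(\epsilon\Delta)^{-2}\log(4(T+1)/\delta)$ further noisy samples from the same problem. With probability at least $1-\delta$, its clean error is at most $p^*+\epsilon$.*

The proof is in the supplementary material. For small $\alpha$ and large $n$, this method satisfies the hypotheses of Theorem 3. When $p^*\le1/2$, the best worst-case error in that regime is therefore $p^*$, both with unlimited gold samples and with none. When $p^*>1/2$, the lower bound is the error of a coin flip.

## 4. Examples

**Three points** Take $\mathbf x=(1,\xi)/\sqrt2$ with the following distribution.

| $\xi$ | $y$ | Probability | $\eta(\mathbf x)$ | Mass with $\tilde y=-1$ | Mass with $\tilde y=+1$ |
|---|---|---|---|---|---|
| $-0.12$ | $-1$ | 0.45 | 0.4 | 0.27 | 0.18 |
| $-0.11$ | $+1$ | 0.45 | 0 | 0 | 0.45 |
| $1$ | $+1$ | 0.10 | 0.4 | 0.04 | 0.06 |

On the cell $\tilde y=-1$, the positive and negative parts of $\tilde y\xi$ contribute $0.0324$ and $0.04$. On the cell $\tilde y=+1$, they contribute $0.06$ and $0.0711$. Both ratios are below $e^{-0.16}$, so the distribution is $4\tau$-tilted with $\tau=0.04$.

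The data are separable, and 22% of the labels are wrong. Consider population gradient descent from $w_1^0\le0$, with $\mu=\lambda=0$ and $\alpha\le0.01/(\Lambda+1)$. By the proof of Theorem 3, its error stays at 45% or more for all weights satisfying Assumption 1.

**Class-conditional noise** The weights of MW-Net and RMNW-Net do not use the noisy label. Such weights cannot distinguish $(\mathbf x,\tilde y)$ from $(-\mathbf x,-\tilde y)$, which lets us remove the dependence of the noise on the instance.

**Corollary 6.** *For weights that depend only on the loss, Theorems 3 and 4 also hold on a problem in which class $+1$ is flipped with probability $\eta_+$ and class $-1$ with probability $\eta_-$. This problem has no constant feature, so the classifier has no bias term.*

*Proof.* Draw $(\mathbf x,y)$ as in Lemma 1. Let $y'=+1$ with probability $(\eta(\mathbf x)-\eta_-)/(\eta_+-\eta_-)$, and $y'=-1$ otherwise. Put $\mathbf x'=y'y\,\mathbf x$, and obtain $\tilde y'$ from $y'$ by the stated class-conditional noise.

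Since $y'\mathbf x'=y\mathbf x$, the margin and the error of every classifier are unchanged. Given $\mathbf x$, the label $y'$ is flipped with probability $\eta(\mathbf x)$. Hence $\tilde y=\tilde y'y'y$ has its original conditional law, and $\tilde y'\mathbf x'=\tilde y\mathbf x$. With loss-only weights, (1) depends on a sample only through this product. Every run on the new problem is thus a run on the original problem. ∎

Loss correction removes the bias of class-conditional noise when the two rates are known [14]. Under the conditions of Corollary 6, loss-only weighting fails even when the rates and all true labels are known.

**Flip noise** In the flip-$k$ model, each class has $k$ designated other classes. With probability $\eta$, its label is replaced by a uniformly chosen one of them. The flip and flip2 models of [1] are the cases $k=1$ and $k=2$.

**Corollary 7.** *Let $k\ge1$, $0<\eta<1/2$, $\bar p=\min\{\eta/(1-\eta),1/2\}$, and $0<\epsilon<\bar p$. There are a distribution with $2(k+1)$ classes and a flip-$k$ noise model of rate $\eta$ with the following properties. A linear softmax classifier without biases attains the Bayes accuracy, which is $1/(k+1)$. If this classifier is trained from zero by population gradients, with loss-only weights and under Assumptions 1–2, its accuracy never exceeds $1-\bar p+\epsilon$ times the Bayes accuracy.*

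*Proof.* Take $(\mathbf x,y)$ and $\tau$ from Corollary 6 with $(\eta_-,\eta_+)=(0,\eta)$. Let the true class be $(y,j)$, where $j$ is independent and uniform on $\{0,\dots,k\}$. The designated classes of $(y,j)$ are $(-1,j')$ for $j'\ne j$. In the noisy class $(\tilde y,\tilde\jmath)$, the first component follows the noise of Corollary 6. The second is uniform and independent of $(\mathbf x,\tilde y)$.

Suppose that the weight vector of every class $(u,j)$ equals $u\mathbf w/2$, as it does initially. That class then has softmax probability $\sigma(u\,\mathbf w\cdot\mathbf x)/(k+1)$, and the loss is $\ell(s)+\log(k+1)$. The weighted negative gradient for the class is

$$\frac1{k+1}\mathbb E\Big[\mathcal W_t\,\big(\mathbf 1\{\tilde y=u\}-\sigma(u\,\mathbf w\cdot\mathbf x)\big)\mathbf x\Big]=\frac u2\,\mathbb E\Big[\frac{2\mathcal W_t}{k+1}\,\sigma(-s)\,\mathbf z\Big].$$

The form $u\mathbf w/2$ is therefore preserved, and $\mathbf w$ follows (1) with weights that satisfy Assumption 1. With ties broken uniformly, the accuracy is $(1-\operatorname{err}(\mathbf w))/(k+1)$. This equals the Bayes accuracy at $\mathbf w=\mathbf w^\circ$, and Theorem 3 bounds it along the run. ∎

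## 5. Related Works

Meta-learned sample weights were developed in [5, 2], and the gold samples were removed in [1]. The training dynamics of meta-reweighting are analyzed in [19]. The authors of CMW-Net [15] observed experimentally that the loss alone is an inadequate input under heterogeneous noise. Both that method and MetaInfoNet [16] give the weighting network more information. Our results quantify this limitation. Theorem 3 also shows that adding the noisy label as an input does not remove it under instance-dependent noise.

The closest lower bounds are for convex losses. Long and Servedio [6] showed that uniform noise defeats convex potential boosters. Diakonikolas, Gouleakis, and Tzamos [7] showed that, under Massart noise, no convex surrogate gives a weak learner. They also showed that convex minimization followed by thresholding cannot bring the noisy error much below $\eta_+$. Our use of distant noisy points to pull the classifier in the wrong direction follows these works. In our result, one problem defeats a whole class of non-convex, time-varying, adaptively tuned losses, from all but a $2^{-d}$ fraction of initial directions. An unfavorable feature distribution is important here, since non-convex surrogates do succeed on structured distributions [13].

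Statistical query lower bounds [8, 9, 10] give evidence that noisy error below $\eta_+$ is hard to reach efficiently in high dimension. They do not apply when clean labels are available, because the task is then a linear program. Our bound is for a narrower class of algorithms, but it allows unlimited clean labels and holds in constant dimension.

On the algorithmic side, noisy error $\eta_++\epsilon$ was first reached in polynomial time in [7], and with a linear output in [8]. Theorem 5 adapts the inverse-margin updates of Chandrasekaran, Kontonis, Stavropoulos, and Tian [11] and of Diakonikolas and Zarifis [12]. Model selection by noisy validation accuracy is studied in [17].

## 6. Discussions and Future Works

Ghosh and Lan showed that the meta-gradient direction can be recovered without gold samples. We have shown a limit on what any such signal can achieve. For binary linear classifiers trained with small steps, large minibatches, and bounded log-Lipschitz loss-based weights, the best worst-case error is $p^*$ whenever $p^*\le1/2$. Gold samples do not change this value.

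The lower bounds concern the iterates of the online update, and say nothing about the global optimum of the bilevel problem. They cover linear classifiers on fixed features, but not feature learning. They also do not cover per-sample weights as in [5], or initialization by training on gold samples. The learning rates must be smaller than those in the experiments of [1], and the sample sizes needed to make $\varphi$ small grow at least exponentially with $d$. Corollary 7 uses a particular flip pattern and an exactly symmetric initialization. The supplementary material gives two-dimensional versions of the bound that need no Lipschitz condition.

Two questions remain. The first is whether a similar barrier exists under uniform noise with three or more classes. The second is whether a weighting network that sees the losses of two classifiers can always escape.

---

# Supplementary Material

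## 7. Lower Bound for Small Minibatches

*Proof of Theorem 4.* Condition on a training set whose empirical distribution is $3\tau$-tilted. By Lemma 2(a), this excludes an event of probability at most $\varphi(N)$. Fix $i\in[d]$ with $w_i^0\le-h$, and let $v_t=w_i^t$. Let $\mathcal F_t$ contain everything determined before $\mathcal B_t$ is drawn, and put $\omega=n\tau/(2\alpha)$.

We first show that

$$\mathbb E\big[e^{\omega(v_{t+1}-v_t)}\mid\mathcal F_t\big]\le1\qquad\text{whenever }|v_t|\le h. \tag{4}$$

For a random training sample, let

$$c=\overline{\mathcal W}_t(\ell(s),\tilde y)\sigma(-s),\qquad Y=cz_i^+-e^{-\tau}cz_i^-\in[-1,1].$$

Conditionally on $\mathcal F_t$, Lemma 2(b, c) gives $\mathbb EY^+\le e^{-\tau}\mathbb EY^-$. For $0\le\nu\le\tau$, convexity gives

$$e^{\nu Y}\le1+(e^\nu-1)Y^+-(1-e^{-\nu})Y^- .$$

Taking expectations,

$$\mathbb Ee^{\nu Y}\le1+(e^\nu-1)\big(\mathbb EY^+-e^{-\nu}\mathbb EY^-\big)\le1 .$$

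By Assumption 3, the summand of $g_i^t$ from the $j$th sample is at most $e^{\tau/2}Y_j$. Therefore

$$\omega(v_{t+1}-v_t)\le\nu_t\sum_{j=1}^nY_j,\qquad \nu_t=\frac{\tau e^{\tau/2}\alpha_t}{2\alpha}\le\tau .$$

The $Y_j$ are conditionally independent, which proves (4).

It follows that, for each $t_0\in\{1,\dots,T\}$, the process

$$E_t^{(t_0)}=\exp\Big(\omega\sum_{j=t_0}^{t-1}\mathbf 1\{|v_j|\le h\}(v_{j+1}-v_j)\Big),\qquad t\ge t_0,$$

is a nonnegative supermartingale starting at $1$. By Ville's inequality, it reaches $e^{\omega h/2}$ with probability at most $e^{-\omega h/2}$.

Suppose that $v$ first becomes positive at a time $t\le T$. Let $t_0-1$ be the last earlier time at which $v\le-h$. Each step has size at most $\alpha\le h/2$, so $v_{t_0}\le-h/2$. Moreover, $|v_j|\le h$ for $t_0\le j<t$. Hence $E_t^{(t_0)}>e^{\omega h/2}$.

By a union bound over $t_0$, this event has probability at most

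$$Te^{-\omega h/2}=T\exp\Big(-\frac{n\tau^2}{8\alpha(\Lambda+1)}\Big).$$

Outside this event, Lemma 1(a) applies to every iterate. ∎

## 8. Convergence without Gold Samples

*Proof of Theorem 5.* We first show that, for every $\mathbf w$,

$$\mathbb E[\psi(s)\mathbf z]\cdot(\mathbf w^\circ-\mathbf w)\ge2\big(\widetilde{\operatorname{err}}(\mathbf w)-\eta_+\big). \tag{5}$$

Fix $\mathbf x$. Let $m=y\,\mathbf w\cdot\mathbf x$, $m^\circ=y\,\mathbf w^\circ\!\cdot\mathbf x\ge\gamma$, and $\rho_x=1-2\eta(\mathbf x)\ge\rho$. Given $\mathbf x$, the left side of (5) equals

$$\big(\rho_x-\rho\operatorname{clip}(2m/\gamma)\big)\cdot\frac{m^\circ-m}{\max\{|m|,\gamma/2\}} .$$

This product is at least $\rho-\rho_x\operatorname{sgn}(m)$, by the following cases.

- If $m>\gamma/2$, the first factor is $\rho_x-\rho\ge0$ and the second is at least $-1$.
- If $0<m\le\gamma/2$, both factors are nonnegative.
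- If $-\gamma/2\le m\le0$, the first factor is at least $\rho_x$ and the second is at least $2$.
- If $m<-\gamma/2$, the first factor is $\rho_x+\rho$ and the second is at least $1$.

Since $\mathbb E[\rho_x\operatorname{sgn}(m)]=1-2\widetilde{\operatorname{err}}(\mathbf w)$, inequality (5) follows.

Write $\bar\alpha=C_\gamma\alpha$, $\epsilon'=\epsilon\Delta/2$, and $D_t=\|\mathbf w^t-\mathbf w^\circ\|^2$. Then $D_0\le4$ and $\bar\alpha\le\delta\gamma^2\epsilon'/3500$. Let $t^*$ be the first time at which $\widetilde{\operatorname{err}}(\mathbf w^t)\le\eta_++\epsilon'$ or $D_t>9$.

For $t<t^*$ we have $\|\mathbf w^t\|\le4$, so $\bar s=s$. The update is then $\mathbf w^{t+1}=\mathbf w^t+\bar\alpha\mathbf G_t$, where $\mathbf G_t$ is the minibatch average of $\psi(s)\mathbf z$ and $\|\mathbf G_t\|\le4/\gamma$. Thus

$$D_{t+1}-D_t\le-2\bar\alpha\,\mathbf G_t\cdot(\mathbf w^\circ-\mathbf w^t)+\frac{16\bar\alpha^2}{\gamma^2}.$$

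By (5), the first term has conditional mean at most $-4\bar\alpha\epsilon'$. Its absolute value is at most $24\bar\alpha/\gamma$. The second term is at most $\bar\alpha\epsilon'$. Therefore

$$D_t\le4-3\bar\alpha\epsilon't+S_t\qquad\text{for }t\le t^*,$$

where $S_t$ is a martingale, stopped at $t^*$, whose increments have conditional variance at most $576\bar\alpha^2/\gamma^2$.

We have $2\le\bar\alpha\epsilon'T\le3$. By Kolmogorov's maximal inequality for martingales,

$$\Pr\Big(\max_{t\le T}|S_t|\ge1\Big)\le\frac{1728\,\bar\alpha}{\gamma^2\epsilon'}\le\frac\delta2 .$$

Outside this event, $D_t\le5$ for $t\le\min\{t^*,T\}$. Also, $t^*>T$ would give $D_T<0$. Hence some iterate up to time $T$ has noisy error at most $\eta_++\epsilon'$.

By Hoeffding's inequality, all $T+1$ validation errors are within $\epsilon'/2$ of their means with probability at least $1-\delta/2$. The selected iterate then has noisy error at most $\eta_++\epsilon\Delta$. Finally, every classifier satisfies

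$$\widetilde{\operatorname{err}}\ge\eta_-(1-\operatorname{err})+(1-\eta_+)\operatorname{err}=\eta_-+\Delta\operatorname{err}.$$

The selected iterate therefore has clean error at most $p^*+\epsilon$. ∎

## 9. Additional Results

Both results in this section use population gradients and start from the problem of Lemma 1 with $d=1$.

**Weighting functions of unlimited capacity** If we allow unbounded features and no fixed margin, the Lipschitz condition can be dropped.

**Proposition 8.** *There is a linearly separable distribution on $\mathbb R^2$, with flip probabilities in $[\eta_-,\eta_+]$, for which the following holds. Run (1) with population gradients, $\mu=\lambda=0$, $\alpha_t\ge0$, and arbitrary measurable $\mathcal W_t$ with values in $[0,1]$. If $w_1^0\le0$ and $\|\mathbf w^{t+1}-\mathbf w^t\|\le\tau\|\mathbf w^t\|/24$ for all $t$, then every iterate has error at least $\bar p-\epsilon$.*

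*Proof.* Multiply $\mathbf x$ by an independent $R>0$, where $\log R$ has density $f(u)=\frac32e^{-3|u|}$. Keep both labels. The error of every classifier is unchanged. In terms of the unscaled sample, $\mathbf g^t=\mathbb E[\bar c(s,\tilde y)\mathbf z]$, where

$$\bar c(s,\tilde y)=\int e^u\,\mathcal W_t\big(\ell(e^us),\tilde y\big)\,\sigma(-e^us)\,f(u)\,du<\infty .$$

A change of variables gives $\bar c(e^vs,\tilde y)\le e^{4|v|}\,\bar c(s,\tilde y)$ for every $v$.

Let $\nu=\tau/12$, and suppose $w_1\le0$. If $|w_1|\le\nu|w_0|$, consider the values $s=\tilde y(w_0+w_1\xi_1)/\sqrt2$ within a cell. Either they are all zero, or they have the same sign and ratios at most $(1+\nu)/(1-\nu)\le e^{3\nu}$. Thus $\bar c$ varies by a factor of at most $e^\tau$ within the cell, and $g_1\le0$ by Lemma 2(b).

Otherwise $|w_1|\ge\nu\|\mathbf w\|/2$, which is at least the step length. In both cases the next iterate has $w_1\le0$, and Lemma 1(a) applies. ∎

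**Arbitrary learning rates and loss histories** From zero initialization, no regularity is needed.

**Proposition 9.** *There is a problem in $\mathbb R^2$ on which (1), with population gradients and $w_1^0=0$, always has error at least $\bar p-\epsilon$. This holds for all $\alpha_t,\mu_t,\lambda$, and for weights that are arbitrary real functions of a sample's noisy label and its losses under all iterates so far.*

*Proof.* Modify the construction by taking

$$\eta_1=\eta_0+\frac{\kappa p(1-p)\Delta}{q},\qquad \xi_1=b_1-q+\kappa(a_1-\mathbb Ea_1).$$

Since $\kappa\le q\zeta$, we still have $\eta_1\le\eta_+$ and $|\xi_1|\le1$. Separability and Lemma 1(a) are unaffected. With $I=\mathbf 1\{\tilde y=-1\}$,

$$\operatorname{Cov}(b_1,I)=q(1-q)(\eta_1-\eta_0),\qquad \operatorname{Cov}(a_1,I)=-p(1-p)(1-q)\Delta .$$

Hence $\operatorname{Cov}(\xi_1,I)=0$. As $\mathbb E\xi_1=0$, this gives $\mathbb E[\xi_1\mid\tilde y]=0$.

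While $w_1$ has been zero, a sample's loss history depends only on $\tilde y$. Its weight then depends only on $\tilde y$, so $g_1^t=0$. By induction $w_1^t=0$ for all $t$, and Lemma 1(a) completes the proof. ∎
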